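# Quickest Mean-Change Detection with a Statistic That Uses Only the Pre-Change Mean: Bounded Excess Delay and the Cost of Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a rise in the mean of independent observations in $[0,1]$ to a level $\eta$ or above. The statistic of Liang and Veeravalli's Mean-Change Test depends on the pre-change distribution only through its mean $\mu_0$, but at a fixed gap $\eta-\mu_0$ that test generally loses a constant factor in delay. We construct a test, specified by $\mu_0$, $\eta$ and a threshold, that loses only an additive constant against the minimax detector that knows the pre-change distribution and has the same false alarm rate. This holds simultaneously for all pre-change distributions with mean $\mu_0$ and some mass above $\eta$, with a constant that depends on the distribution. We then consider a pre-change distribution with a different mean below $\eta$, and with mass both below $\mu_0$ and above $\eta$. As the delay $d$ grows, the excess delay of our test is at most $(K+o(1))\sqrt{d\ln d}$, with an explicit $K>0$. At each such distribution we prove a matching lower bound, constant included, for tests whose excess is bounded when the mean is correct. The lower bound covers all such tests when the false alarm rate is enforced at every horizon. Under the mean time to false alarm, it covers those, like CUSUM, whose alarm is never delayed by earlier data.

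## I. Introduction

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time. An alarm should follow the change closely, while false alarms remain rare. When both distributions are known, Page's CUSUM test [1] is optimal for Lorden's worst-case delay [2], [3]. When they are only known to lie in given classes, a CUSUM test built on least favorable distributions is exactly or asymptotically minimax under stochastic boundedness conditions [4], [5].

Liang and Veeravalli [6], [7] applied this approach to a change that raises the mean from $\mu_0$ to at least $\eta$. Their first test, an exponentially tilted CUSUM, is first-order minimax but needs the whole pre-change distribution $P$. Their second is the Mean-Change Test (MCT). Its statistic needs only $\mu_0$, and further information about $P$ enters only through the threshold. The MCT approaches optimality as $\eta\to\mu_0$. At a fixed gap it generally loses a constant factor, which can be arbitrarily large (Section IV). We ask whether this loss is the price of using only the mean, and what must be lost if that mean is wrong.

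The closest earlier work is Mei's [8], whose viewpoint we adopt: fix the delay $d$, and seek the lowest false alarm rate at every pre-change distribution at once. For a one-parameter exponential family, Mei obtained an excess delay of order $\sqrt d$. He described this term as the price of simultaneous optimality, although the lower bound proved there has no $\sqrt d$ term. For bounded observations, Ram and Ramdas [9] obtained first-order optimal tests when false alarms are judged at the worst distribution with mean at most $\mu_0$. Saha and Ramdas [10] obtained first-order optimality at the true distribution when the change comes late enough for that distribution to be learned. Our guarantees hold for every change-point, and bound the false alarm probability from the first observation onward.

Our contributions are the following.

1. We construct a window-limited test whose statistic uses only $\mu_0$ and $\eta$. For every $P$ with mean $\mu_0$ and $P\{X>\eta\}>0$, its delay is within a $P$-dependent additive constant of the minimax delay for known $P$. The gap need not be small, and the post-change distributions may vary with time.

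2. Suppose that $P$ has another mean below $\eta$, with mass below $\mu_0$ and above $\eta$. The same test then has excess delay at most $(K_P+o(1))\sqrt{d\ln d}$, where $K_P>0$ is given in (4).

3. We prove that no test with bounded excess at mean $\mu_0$ does better at any such $P$. More generally, for $0\le\beta<1/2$, allowing excess $O(d^\beta)$ at mean $\mu_0$ makes $K_P\sqrt{(1-2\beta)d\ln d}$ the sharp excess at $P$. These lower bounds use the uniform false alarm rate in (1). They extend to the rate used in [6] for tests with the restart property defined below.

## II. Problem Statement

Fix $0<\mu_0<\eta<1$ and put $\delta=\eta-\mu_0$. The observations $X_1,X_2,\ldots\in[0,1]$ are independent. Before the change-point $\nu$ they have law $P$. From time $\nu$ on they have arbitrary laws with means at least $\eta$. Densities are not assumed. We write $\mathbb P_P$ and $\mathbb E_P$ when all observations are i.i.d. with law $P$, and we set
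$$M_n=\sum_{i=1}^n (X_i-\eta).$$

The delay of a stopping time $\tau$ is
$$W(\tau)=\sup\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_\nu\big[(\tau-\nu+1)^+\mid X_1,\ldots,X_{\nu-1}\big],$$
where the first supremum is over the pre- and post-change laws. We use two false alarm rates:
$$\mathrm{FAR}_P(\tau)=\frac1{\mathbb E_P[\tau]},\qquad \mathrm{UFAR}_P(\tau)=\sup_{t\ge1}\frac{\mathbb P_P\{\tau\le t\}}{t}.\tag{1}$$
The first is the rate in [6]. A bound on the second, the *uniform* rate, is the fixed-horizon inequality advocated by Yakir [11] and Ramdas [12]. It excludes tests that reach a long mean run length despite frequent early alarms.

We say that $\tau$ has the *restart property* if $\tau(x_1,x_2,\ldots)\le k+\tau(x_{k+1},x_{k+2},\ldots)$ for all $k$ and all sequences. With constant thresholds, CUSUM, the Shiryaev–Roberts test, the MCT and Mei's test all have it.

**Lemma II.1.** *Every $\tau$ satisfies $\mathrm{FAR}_P\le2\,\mathrm{UFAR}_P$. If $\tau$ has the restart property, then also $\mathrm{UFAR}_P\le\mathrm{FAR}_P$.*

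*Proof.* With $u=\mathrm{UFAR}_P(\tau)$, we have $\mathbb E_P[\tau]\ge\sum_{t\ge0}(1-ut)^+\ge1/(2u)$, as in [12]. The restart property and independence give $\mathbb P_P\{\tau>jt\}\le\mathbb P_P\{\tau>t\}^j$. Summing over $j\ge0$ yields $\mathbb E_P[\tau]\le t/\mathbb P_P\{\tau\le t\}$. ∎

Let $\mathcal A$ be the set of laws $P$ on $[0,1]$ with mean $\mu_P<\eta$, $P\{X>\eta\}>0$ and $P\{X<\mu_0\}>0$. The last condition follows from the others when $\mu_P=\mu_0$.

Each $P\in\mathcal A$ has a unique exponential tilt $P^*$ with mean $\eta$, which is the least favorable post-change law of [6]. Let $\lambda_P>0$ be the tilting parameter, $I_P=D(P^*\|P)$ and $s_P=\lambda_P/I_P$. Then
$$\sum_{i=1}^n\ln\frac{dP^*}{dP}(X_i)=I_P\,(n+s_PM_n).\tag{2}$$

**Theorem II.2** ([8, Prop. 2.1], a consequence of [3]). *For $P\in\mathcal A$ there is a constant $C_P$ with the following property. If $\tau$ has Lorden delay at most $d$ for a change from $P$ to $P^*$, then $\ln\mathbb E_P[\tau]\le I_Pd+C_P$.*

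The CUSUM test based on (2), with threshold $|\ln\alpha|$, has both false alarm rates at most $\alpha$. By Wald's identity its delay is at most $|\ln\alpha|/I_P+1+s_P$. So under either rate, the minimax delay for known $P$ is $|\ln\alpha|/I_P+O(1)$. We therefore define the *excess delay*
$$\mathcal E_P(\tau)=W(\tau)-\frac{|\ln\mathrm{UFAR}_P(\tau)|}{I_P}.\tag{3}$$
By Lemma II.1, using FAR in (3) increases the excess by at most a constant. For tests with the restart property, the two versions differ by at most a constant.

For a law $R$ on $[0,1]$ with mean $\mu_R$ and standard deviation $\sigma(R)$, let
$$\psi_R(t)=\ln\mathbb E_R\big[e^{-t(X-\mu_R)}\big].$$
By (2), $I_P=\psi_{P^*}(\lambda_P)$ and $\psi'_{P^*}(\lambda_P)=\eta-\mu_P$.

Each $P\in\mathcal A$ also has a unique tilt $P^\circ\in\mathcal A$ with mean $\mu_0$, and $(P^\circ)^*=P^*$. Define
$$K_P=\sigma(P^*)\,\big|s_P-s_{P^\circ}\big|.\tag{4}$$
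Strict convexity makes $\psi_{P^*}(t)/t$ strictly increasing. Hence $K_P>0$ exactly when $\mu_P\ne\mu_0$.

## III. Main Results

### A. A Statistic That Uses Only the Pre-change Mean

By (2), the tilted CUSUM statistic depends on $P$, up to scale, only through the slope $s_P$. A false alarm is typically caused by a stretch of data that resembles a sample from $P^*$. If $\mu_P=\mu_0$, tilting the empirical law of that stretch back to mean $\mu_0$ recovers $P$ approximately, and hence $s_P$. The estimation error has order $d^{-1/2}$ and multiplies $M_n$, which has order $d^{1/2}$. This suggests a bounded loss.

Fix $\beta\in[0,1/2)$ and put $\theta=1-2\beta$. The main case is $\beta=0$. For a large threshold $h$, with $\ln\ln h\ge4$, let
$$N=\lfloor h-h^{3/4}\rfloor,\quad N'=\lceil h+h^{3/4}\rceil,\quad \varepsilon=(\ln h)^{-1/2},\quad \bar w=(\ln h/\delta)^5.$$
For a law $R$ on $[0,1]$, let $\ell(R)$ be the unique maximizer of $\delta t-\psi_R(t)$ over $0\le t\le\ln\ln h$. Put
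$$J(R)=\max\{\psi_R(\ell(R)),\,2\delta^2\},\qquad S(R)=\frac{\ell(R)}{J(R)},\qquad w(R)=\Big(\frac{e^{\ell(R)}}{\delta}\Big)^5.$$

Let $\hat R$ be the empirical law of $X_1,\ldots,X_N$, and set
$$\hat s=S(\hat R),\qquad \hat w=w(\hat R),\qquad \hat B=(\sigma(\hat R)+\varepsilon)\sqrt{\theta h\ln h}.$$
Write $[x]$ for $x$ clipped to $[-\hat B,\hat B]$, and define
$$g(x)=\hat s\,[x]-\frac{\hat w^3[x]^2}{N}-\bar w\,(-x-\hat B)^+ .$$
The quadratic term pays for the error in $\hat s$. The behavior outside $[-\hat B,\hat B]$ limits the damage from a wrong mean.

The one-sided test is
$$T=\min\{n:\ N\le n\le N',\ \ n+g(M_n)\ge h-\hat w^4\},\tag{5}$$
with $T=\infty$ if there is no such $n$. Following Lorden [2], we start a copy at every time:
$$\tau_h=\min_{k\ge1}\{k-1+T(X_k,X_{k+1},\ldots)\}.\tag{6}$$
This test has the restart property and uses only the last $N'$ observations.

Let $\|R-R'\|$ be the $L^2[0,1]$ distance between the distribution functions of $R$ and $R'$.

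**Lemma III.1.** *For all laws $R,R'$ on $[0,1]$, the following hold.*

*(i) $1\le S(R)\le w(R)\le\bar w$ and $J(R)\le w(R)$.*

*(ii) Both $|\ell(R)-\ell(R')|$ and $|S(R)-S(R')|$ are at most $\max\{w(R),w(R')\}\,\|R-R'\|$. Also $|\sigma(R)-\sigma(R')|\le2\|R-R'\|^{1/2}$.*

*(iii) If $P\in\mathcal A$ and $\ln\ln h\ge\lambda_{P^\circ}$, then $\ell(P^*)=\lambda_{P^\circ}$, $J(P^*)=I_{P^\circ}$ and $S(P^*)=s_{P^\circ}$.*

*(iv) If $X_1,\ldots,X_N$ are independent with average law $\bar R$, then $A=\sqrt N\|\hat R-\bar R\|$ satisfies $\mathbb E[e^{A^2}]\le\sqrt2$.*

*Proof.* For $t\ge0$, $\psi_R''(t)$ is the variance of a law whose density with respect to $R$ lies in $[e^{-t},e^t]$. Hence
$$0\le\psi_R'(t)\le1,\qquad e^{-t}\sigma(R)^2\le\psi_R''(t)\le\min\{e^t\sigma(R)^2,1/4\}.\tag{7}$$
Since $\psi_R'(0)=0$, it follows that $\ell(R)\ge4\delta$ and $2\delta^2\le J(R)\le\ell(R)$. This gives (i).

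For (ii), put $\rho=\|R-R'\|$. Integration by parts gives $|\mathbb E_Rf-\mathbb E_{R'}f|\le\|f'\|_\infty\rho$ for smooth $f$. The choices $f(x)=x$ and $x^2$ give $|\sigma(R)^2-\sigma(R')^2|\le4\rho$, and hence the bound on $\sigma$. The choices $x$, $e^{-tx}$ and $xe^{-tx}$, together with $\mathbb E_Re^{-tX}\ge e^{-t}$, give
$$|\psi_R(t)-\psi_{R'}(t)|\le2e^{2t}\rho,\qquad |\psi'_R(t)-\psi'_{R'}(t)|\le2e^{2t}\rho.\tag{8}$$

Assume $\ell=\ell(R)\le\ell'=\ell(R')$. If $\ell<\ell'$, then $\psi_R'(\ell)=\delta\ge\psi'_{R'}(\ell')$. By (7), $\delta\le e^\ell\sigma(R)^2$, so $\psi_R''\ge\delta e^{-2\ell'}$ on $[0,\ell']$. Therefore
$$\delta e^{-2\ell'}(\ell'-\ell)\le\psi_R'(\ell')-\psi_R'(\ell)\le\psi_R'(\ell')-\psi'_{R'}(\ell')\le2e^{2\ell'}\rho.$$
In all cases $\ell'-\ell\le2e^{4\ell'}\rho/\delta\le w(R')\rho$. Then (7) and (8) give $|J(R)-J(R')|\le4e^{4\ell'}\rho/\delta$. Using $J\ge2\delta^2$, we obtain
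$$|S(R)-S(R')|\le\frac{e^{4\ell'}\rho}{\delta^3}+\frac{\ell'e^{4\ell'}\rho}{\delta^5}\le w(R')\rho.$$

Part (iii) holds because $\psi'_{P^*}(\lambda_{P^\circ})=\delta$, and $I_{P^\circ}\ge2\delta^2$ by Pinsker's inequality.

For (iv), let $\xi_x$ be $\sqrt N$ times the difference of the two distribution functions at $x$. Hoeffding's lemma gives $\mathbb E e^{u\xi_x}\le e^{u^2/8}$. With $Z$ an independent standard normal variable,
$$\mathbb Ee^{\xi_x^2}=\mathbb Ee^{\sqrt2Z\xi_x}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
Since $A^2=\int_0^1\xi_x^2\,dx$, Jensen's inequality finishes the proof. ∎

### B. Performance Analysis

In this subsection, $C$ denotes an absolute constant that may change between occurrences.

**Lemma III.2.** *For $h\ge h_0(\delta,\beta)$, we have $N\le W(\tau_h)\le h+Ch^\beta$.*

*Proof.* The lower bound holds because $\tau_h\ge N$. For the upper bound, let $X_1,X_2,\ldots$ be independent with means at least $\eta$. All estimates below are uniform in their laws. Put
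$$\tilde M_n=\sum_{i\le n}(X_i-\mathbb EX_i)\le M_n,\qquad M^*=\max_{n\le N'}|\tilde M_n|,\qquad Y=\frac{M^*}{\sqrt N},\qquad U=\min\{T,N'\}.$$
Let $\bar R$ and $A$ be as in Lemma III.1(iv). Hoeffding's maximal inequality gives $\mathbb P\{M^*\ge x\}\le2e^{-2x^2/N'}$. Thus each moment of $Y$ and of $A$ is bounded by an absolute constant. Moreover, the event
$$G=\{A\le\ln h,\ M^*\le\sqrt h\ln h\}$$
satisfies $\mathbb P(G^c)\le4e^{-(\ln h)^2}$.

*Step 1: a pathwise bound.* For large $h$, we have $2\hat w^3\hat B/N\le1\le\hat s$, so $g$ is nondecreasing. Since $\hat s\le\bar w$, we also have
$$g(x)\ge\hat sx-\hat w^3x^2/N-\bar w(|x|-\hat B)^+.$$
Consequently, if $N\le n\le N'$ and $T>n$, then
$$n+\hat s\tilde M_n\le h+\Xi,\qquad \Xi:=\hat w^3Y^2-\hat w^4+\bar w(M^*-\hat B)^+.\tag{9}$$
Inequality (9) holds at $n=N$ even if $T=N$, because $h-N\ge\bar w\hat B+\bar w^4$. Applying it at $n=\max\{U-1,N\}$ gives
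$$U+\hat s\tilde M_U\le h+1+\hat w+\Xi .$$
The slope $\hat s$ is determined at time $N\le U$, so optional stopping gives $\mathbb E[\hat s\tilde M_U]=\mathbb E[\hat s\tilde M_N]$. Hence
$$\mathbb E[U]\le h+1+\mathbb E\big[\hat w+\hat w^3Y^2-\hat w^4\big]-\mathbb E[\hat s\tilde M_N]+\bar w\,\mathbb E(M^*-\hat B)^+.\tag{10}$$

*Step 2: the cost of estimating the slope.* Compute $\hat s',\hat w',A'$ from an independent copy of $(X_1,\ldots,X_N)$. Then $\mathbb E[\hat s'\tilde M_N]=0$. Lemma III.1(ii) and Young's inequality give
$$|\mathbb E[\hat s\tilde M_N]|=|\mathbb E[(\hat s-\hat s')\tilde M_N]|\le\mathbb E[(\hat w+\hat w')(A+A')Y]\le\tfrac14\mathbb E[\hat w^4]+C.$$
Similarly, $\hat w+\hat w^3Y^2\le\frac12\hat w^4+C(1+Y^8)$. The term $-\hat w^4$ in (10) absorbs both contributions, so
$$\mathbb E[U]\le h+C+\bar w\,\mathbb E(M^*-\hat B)^+.\tag{11}$$

*Step 3: the cost of clipping.* Let $\bar\sigma=\sigma(\bar R)$ and $x_0=(\bar\sigma+\varepsilon/2)\sqrt{\theta h\ln h}$. On $G$, Lemma III.1(ii) gives $\hat B\ge x_0$ for large $h$.

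The variance $v$ of $\tilde M_{N'}$ is at most $N\bar\sigma^2+(N'-N)/4$. Hence $v+x_0/3\le h(\bar\sigma+\varepsilon/4)^2$ for large $h$. Also $(\bar\sigma+\varepsilon/2)^2\ge(1+\varepsilon/2)(\bar\sigma+\varepsilon/4)^2$. Bernstein's maximal inequality [13] now gives
$$\mathbb P\{M^*\ge x_0\}\le2\exp\Big(-\frac{x_0^2}{2(v+x_0/3)}\Big)\le2h^{-\theta/2}e^{-\theta\sqrt{\ln h}/4}.$$
The last exponential decays faster than any power of $\ln h$. Therefore
$$\bar w\,\mathbb E(M^*-\hat B)^+\le\bar w\big(\sqrt h\,\ln h\ \mathbb P\{M^*\ge x_0\}+N'\,\mathbb P(G^c)\big)=o(h^\beta).$$
With (11), this shows $\mathbb E[U]\le h+Ch^\beta$.

*Step 4: restarting.* On $G$, we have $\Xi+\hat sM^*<h^{3/4}$ for large $h$. Then (9) fails at $n=N'$, so $T\le N'$. Thus $\mathbb P\{T=\infty\}\le p:=4e^{-(\ln h)^2}$.

After a change at $\nu$, consider the copies of $T$ started at $\nu,\nu+N',\nu+2N',\ldots$. They use disjoint blocks of post-change data. Whatever the history, the expected time until one of them stops is at most $(h+Ch^\beta)\sum_{j\ge0}p^j$. Since $hp\to0$, the lemma follows. ∎

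**Lemma III.3.** *Fix $P\in\mathcal A$. As $h\to\infty$,*
$$\frac{|\ln\mathrm{UFAR}_P(\tau_h)|}{I_P}\ge h-(K_P+o(1))\sqrt{\theta h\ln h}.$$
*If $\mu_P=\mu_0$, the right side can be replaced by $h-C_P$ for large $h$, where $C_P$ does not depend on $h$.*

*Proof.* Write $Q=P^*$, $I=I_P$, $s=s_P$ and $q=\mathbb P_P\{T<\infty\}$. A union bound in (6) gives $\mathrm{UFAR}_P(\tau_h)\le q$.

Take $h$ large enough that $s\le\bar w$ and Lemma III.1(iii) applies. Then $w_0=w(Q)$ does not depend on $h$. Since $0\le s\le\bar w$, every $x$ satisfies
$$g(x)\le sx+V,\qquad V:=\max_{|y|\le\hat B}\Big\{(\hat s-s)y-\frac{\hat w^3y^2}{N}\Big\}.$$
So $T+sM_T\ge h-\hat w^4-V$ on $\{T<\infty\}$. By (2) and Wald's likelihood ratio identity,
$$q=\mathbb E_Q\big[e^{-I(T+sM_T)};\,T<\infty\big]\le e^{-Ih}\,\mathbb E_Q\big[e^{I(\hat w^4+V)}\big].\tag{12}$$

Let $A=\sqrt N\|\hat R-Q\|$ and $H=\{A\le h^{1/3}\}$. For large $h$ we always have $\hat w^4+V\le\bar w^4+\bar w\hat B\le h^{3/5}$. Lemma III.1(iv) gives $\mathbb P_Q(H^c)\le\sqrt2e^{-h^{2/3}}$. Thus $H^c$ contributes $o(1)$ to the last expectation in (12).

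On $H$, we have $\bar w\|\hat R-Q\|\le2\bar wh^{-1/6}\to0$. By Lemma III.1(ii) and (iii), uniformly on $H$,
$$\hat w\to w_0,\qquad \hat s\to s_{P^\circ},\qquad \sigma(\hat R)\to\sigma(Q).$$
Hence $V\le|\hat s-s|\hat B\le(K_P+o(1))\sqrt{\theta h\ln h}$ on $H$. This proves the first claim.

If $\mu_P=\mu_0$, then $s=S(Q)$ and $I=J(Q)\le w_0$. Maximizing over all real $y$ shows that, on $H$ and for large $h$,
$$IV\le\frac{IN(\hat s-s)^2}{4\hat w^3}\le\frac{w_0\max\{\hat w,w_0\}^2}{4\hat w^3}\,A^2\le A^2.$$
Lemma III.1(iv) and (12) now give $q\le e^{-Ih}\big(\sqrt2\,e^{16Iw_0^4}+1\big)$. ∎

**Theorem III.4.** *Let $0\le\beta<1/2$, and let $d=W(\tau_h)$ be the delay of the test (6). As $h\to\infty$, we have $d/h\to1$ and:*

*(a) for every $P\in\mathcal A$ with $\mu_P=\mu_0$, $\ \mathcal E_P(\tau_h)\le O(d^\beta)$. In particular, the excess is bounded when $\beta=0$;*

*(b) for every $P\in\mathcal A$, $\ \mathcal E_P(\tau_h)\le(K_P+o(1))\sqrt{(1-2\beta)\,d\ln d}$.*

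*The $O$ and $o$ terms may depend on $P$.*

*Proof.* Substitute Lemmas III.2 and III.3 into (3). ∎

*Remark.* Take $\beta=0$, $\mu_P=\mu_0$ and $h=|\ln\alpha|/I_P+C_P'$ with a sufficiently large constant $C_P'$. For small $\alpha$, the test then has $\mathrm{FAR}_P\le\alpha$ and solves the known-$P$ minimax problem of [6] up to $O(1)$ observations. As in the MCT, everything about $P$ other than its mean enters only through the threshold.

### C. Lower Bound for a Misspecified Mean

We now show that no test improves on Theorem III.4(b) while satisfying part (a). The laws $P$ and $P^\circ$ share the same least favorable post-change law. Under that law, a test with low false alarm rates at both must cross two boundaries of different slopes. The change of measure below is of the type used by Lai [14].

**Lemma III.5.** *Fix $P\in\mathcal A$ and put $Q=P^*$. Suppose that $\mathbb E_Q[\tau]\le d$ and*
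$$\mathrm{UFAR}_P(\tau)\le e^{-I_P(d-r)},\qquad \mathrm{UFAR}_{P^\circ}(\tau)\le e^{-I_{P^\circ}(d-r^\circ)},$$
*where $0\le r,r^\circ\le d^{2/3}$. Let $n_0=\lfloor d-d^{3/4}\rfloor$. Then, for all $d$ beyond a value that does not depend on $\tau$, $r$ or $r^\circ$,*
$$\mathbb E_Q\big[\max\{-s_PM_{n_0}-r,\ -s_{P^\circ}M_{n_0}-r^\circ\}\big]\le\frac{5\ln d}{\min\{I_P,I_{P^\circ}\}}.\tag{13}$$

*Proof.* Put $m=\lceil2d\rceil$, $U=\min\{\tau,m\}$ and $a=4\ln d/\min\{I_P,I_{P^\circ}\}$. By (2),
$$\mathbb P_Q\{\tau\le m,\ \tau+s_PM_\tau\le d-r-a\}\le e^{I_P(d-r-a)}\,\mathbb P_P\{\tau\le m\}\le md^{-4}.$$
The same bound holds with $(P^\circ,r^\circ)$ in place of $(P,r)$. Let $G$ be the event that neither of these two events occurs and that $\max_{n\le m}|M_n|\le d^{2/3}$. Hoeffding's maximal inequality then gives $\mathbb P_Q(G^c)=O(d^{-3})$.

Let $\phi(x)=\max\{-s_Px-r,\,-s_{P^\circ}x-r^\circ\}$. For large $d$, on $G$,
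$$U\ge d-a+\phi(M_U)\ge n_0.\tag{14}$$
If $\tau\le m$, the first inequality is part of the definition of $G$. If $\tau>m$, it holds because $U\ge2d$ and $\phi(M_U)=O(d^{2/3})$. The second holds because $a+|\phi(M_U)|=O(d^{2/3})$.

For all $n\le m$, we have $|\phi(M_n)|=O(d)$. Taking expectations in (14) and using $\mathbb E_Q[U]\le d$ therefore gives
$$\mathbb E_Q[\phi(M_U)]\le a+o(1).$$
Under $Q$, the process $M_n$ is a martingale, and $\phi$ is convex. Optional stopping and (14) give
$$\mathbb E_Q[\phi(M_U)]\ge\mathbb E_Q[\phi(M_{\min\{U,n_0\}})]=\mathbb E_Q[\phi(M_{n_0})]+o(1).$$
Combining the last two displays proves (13). ∎

**Theorem III.6.** *Fix $P\in\mathcal A$ with $\mu_P\ne\mu_0$. Consider any sequence of stopping times $\tau$ with finite delays $d=W(\tau)\to\infty$.*

*(a) If $0\le\beta<1/2$ and $\mathcal E_{P^\circ}(\tau)\le d^{\beta+o(1)}$, then*
$$\mathcal E_P(\tau)\ge(K_P-o(1))\sqrt{(1-2\beta)\,d\ln d}.$$

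*(b) With no assumption on the excess at $P^\circ$,*
$$\max\{\mathcal E_P(\tau),\mathcal E_{P^\circ}(\tau)\}\ge\Big(\frac{K_P}{\sqrt{2\pi}}-o(1)\Big)\sqrt d.$$

*For tests with the restart property, both statements remain true with FAR in place of UFAR in (3).*

*Proof.* Let $Q=P^*$. A change to $Q$ at time 1 shows that $\mathbb E_Q[\tau]\le d$. Under $Q$, the variable $Z_d=(s_{P^\circ}-s_P)M_{n_0}$ is a sum of $n_0\sim d$ bounded, centered, i.i.d. terms, each of variance $K_P^2>0$.

If (a) fails, there are $c\in(0,1)$ and a subsequence along which Lemma III.5 applies with
$$r=cK_P\sqrt{\theta d\ln d},\qquad r^\circ=d^{\beta+o(1)},\qquad\theta=1-2\beta.$$
The maximum in (13) is at least $-s_{P^\circ}M_{n_0}-r^\circ+(Z_d-r)^+$. Since $\mathbb E_Q[M_{n_0}]=0$, we get
$$\mathbb E_Q[(Z_d-r)^+]\le r^\circ+O(\ln d)=d^{\beta+o(1)}.\tag{15}$$

The moderate deviation theorem [15, Thm. 3.7.1] gives $\ln\mathbb P_Q\{Z_d\ge xK_P\sqrt d\}\sim-x^2/2$ whenever $x\to\infty$ and $x=o(\sqrt d)$. Hence
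$$\mathbb E_Q[(Z_d-r)^+]\ge\sqrt d\ \mathbb P_Q\{Z_d\ge r+\sqrt d\}=d^{(1-c^2\theta)/2+o(1)}.$$
Since $(1-c^2\theta)/2>\beta$, this contradicts (15).

For (b), take $r=r^\circ=\max\{\mathcal E_P(\tau),\mathcal E_{P^\circ}(\tau),0\}$. We may assume $r\le d^{2/3}$. The left side of (13) then equals $\mathbb E_Q[Z_d^+]-r$. The central limit theorem and uniform integrability give $\mathbb E_Q[Z_d^+]\sim K_P\sqrt{d/(2\pi)}$, which proves (b).

The last assertion follows from Lemma II.1. ∎

*Remark.* Among tests with bounded excess at every law in $\mathcal A$ of mean $\mu_0$, the single test (6) with $\beta=0$ has the asymptotically smallest excess at every other law in $\mathcal A$. In particular, the class on which the excess is bounded cannot be enlarged by even one member of $\mathcal A$. A logarithmic penalty for doing very well at one point is familiar from adaptive estimation [16].

*Remark.* The constant in part (b) is the one in Mei's upper bound [8, eq. (2.9)], with $P$ and $P^\circ$ as the endpoints of his parameter interval. For bounded observations, his $\sqrt d$ term is therefore unavoidable under the uniform rate. Our proof uses the delay only through $\mathbb E_{P^*}[\tau]\le d$, so Theorem III.6 also holds for i.i.d. post-change data and for Pollak's delay criterion.

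## IV. Examples and Discussion

*The loss of the MCT.* The MCT is the CUSUM test with increments $X_t-k$, where $k=(\mu_0+\eta)/2$. At threshold $b$, its delay is $d=2b/\delta+O(1)$. Let $P\in\mathcal A$ have mean $\mu_0$, and let $u>0$ solve $\mathbb E_Pe^{u(X-k)}=1$. The standard run length asymptotics [17] give $|\ln\mathrm{FAR}_P|\sim ub$. The excess delay of the MCT is therefore
$$\Big(1-\frac{u\delta}{2I_P}+o(1)\Big)d.$$
Since $I_P=\max_t\{t\eta-\ln\mathbb E_Pe^{tX}\}$, we have $u\delta/2\le I_P$, with equality only if $s_P=2/\delta$. Outside that case the excess is linear in $d$, whereas Theorem III.4 gives a bounded excess.

For Bernoulli data with $\mu_0\to0$, the ratio of the MCT delay to the optimal delay tends to $2-\eta$. The ratio can also be arbitrarily large. Take $P$ on $\{0,c,1\}$ with mean $\mu_0$ and $k<c<\eta$, and let $P\{1\}\to0$. Then $u$ stays bounded while $I_P\to\infty$.

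*A wrong mean.* Let $\eta=0.1$ and $\mu_0=0.01$, and suppose that the pre-change data are in fact Bernoulli with mean $0.02$. Then $s_{P^\circ}\approx16.6$, $s_P\approx20.1$ and $\sigma(P^*)=0.3$. The sharp excess for $\beta=0$ is about $1.05\sqrt{d\ln d}$.

*The variance cannot replace the mean.* Choose $c$ with $\eta<c<\min\{1,2\eta\}$, and tilt the uniform law on $[0,c]$ by $t$ and by $-t$ for a small $t>0$. The two laws have equal variances, different means below $\eta$, and the same $P^*$. By Theorem III.6(b), every test has excess at least of order $\sqrt d$ at one of them.

*Limitations.* The results are asymptotic and pointwise in $P$. The weights in (5) were chosen to keep the proofs short and are too conservative for practical thresholds. Setting $h$ to meet a prescribed false alarm rate still requires information on $P$ beyond its mean, chiefly $I_P$. Finally, the mean time to false alarm does not by itself control the early alarms on which Lemma III.5 relies. Under that criterion alone, we do not claim Theorem III.6 for tests that lack the restart property.
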